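\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{alemma}{Lemma}
\newtheorem{aexample}{Example}
\newenvironment{proof}{{\noindent\bf Proof:}}{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\LS}{{\rm LS}}
\newcommand{\Rig}{{\rm Rig}}
\newcommand{\bRig}{\underline{\rm Rig}}

\title{Sharp gaps of Lipschitz surrogates for rank and zero-norm optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper measures how far the Lipschitz surrogates of Liu, Bi and Pan can be from equivalence in two cases that their theorems leave out: low-rank plus sparse decomposition without a norm bound, and the simultaneous rank and zero-norm regularized problem. In both cases, for $n\times n$ matrices, the true optimal value can exceed the surrogate value by a factor $(1-o(1))\ln n/\ln\ln n$ for all penalty parameters at once. This factor is sharp, constant included, when the surrogate value is bounded, and it is sharp in order for surrogate values up to $(\ln n)^{1-\varepsilon}$. For the simultaneous problem over the positive semidefinite cone, the worst factor has order $\sqrt n$, with no restriction on the value. The main ingredient is a sharp comparison of matrix rigidity with border rigidity. Every limit of rank-$r$ plus $s$-sparse matrices is the sum of a matrix of rank at most $Kr$ and a matrix with at most $s+r(n/r)^{1/K}s$ nonzero entries. For every $K$ and all $n\ge2r\max(r,2)^K$, this is optimal up to a factor depending only on $K$. As an application, we find the worst-case cost of imposing norm bounds in noisy decomposition.
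\end{abstract}

\section{Introduction}\label{sec1}

We study optimization problems whose objective contains both the rank and the zero-norm. In robust principal component analysis \cite{CLMW,CSPW} the two functions act on different summands of a given matrix. In simultaneously structured models \cite{OJFEH,RSV} they act on the same matrix, which is often positive semidefinite. Since both functions are discontinuous, they are usually replaced by continuous surrogates such as the SCAD function \cite{FL}.

\medskip

Liu, Bi and Pan \cite{LBP} derived a family of Lipschitz surrogates from exact penalties for mathematical programs with an equilibrium constraint (MPECs), and proved that they preserve optimal values and global solutions for many problems. Further equivalent models were studied in \cite{YZ,LBT1,LBT2}. The theory of \cite{LBP} has two limits. Its result for rank plus zero-norm minimization \cite[Theorem 5.1]{LBP} needs a bounded feasible set, and so excludes the basic constraint $X+Y=M$. The simultaneous regularized problem is left open in \cite[Remark 6.1]{LBP}.

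\medskip

The first limit is connected with matrix rigidity. Let $\LS_n(r,s)$ be the set of $n\times n$ matrices $X+Y$ with $\rank(X)\le r$ and $\|Y\|_0\le s$. The rigidity \cite{Val} and the border rigidity \cite{GHIL} of $M$ are
\[
 \Rig_M(r):=\min\{s:\ M\in\LS_n(r,s)\},\qquad
 \bRig_M(r):=\min\{s:\ M\in{\rm cl}\,\LS_n(r,s)\}.
\]
Kumar, Lokam, Patankar and Sarma \cite[Section 5]{KLPS} showed that the two can differ, by as much as a factor $n-1$ at rank one. Tanner, Thompson and Vary \cite{TTV} proved that $\LS_n(r,s)$ is not closed for a wide range of parameters, and observed that several algorithms diverge as a result. In all the earlier examples known to us, however, the limit matrix belongs to $\LS_n(2r,s)$. These examples change the value of $\rank(X)+\lambda\|Y\|_0$ by a factor of at most two. They leave open the possibility that the results of \cite{LBP} hold without boundedness up to a constant factor.

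\medskip

The main contribution of this work is to rule out that possibility and to find the correct factor at low rank. Specifically, we prove that for all integers $r,K\ge1$ and $n\ge2r\max(r,2)^K$,
\begin{equation}\label{intro}
 \frac{r\,(n/r)^{1/K}}{48(K+1)^2}\ \le\
 \max_{M\in\R^{n\times n},\ \rank(M)>r}\ \frac{\Rig_M(Kr)}{\bRig_M(r)}
 \ \le\ 1+r\,(n/r)^{1/K},
\end{equation}
where the upper bound holds for all $n\ge r$ (Theorem \ref{thm-rig}). From the two sides of \eqref{intro} we deduce that the worst ratio of the true value to the surrogate value, among decomposition problems whose surrogate value is at most $(\ln n)^{\alpha+o(1)}$, is
\[
 \frac{1+o(1)}{1-\alpha}\cdot\frac{\ln n}{\ln\ln n}\qquad{\rm for}\ \ 0\le\alpha\le\tfrac12,
\]
and has order $\ln n/\ln\ln n$ for every $\alpha<1$ (Theorem \ref{thm-gap1}). The same formula holds for the simultaneous regularized problem (Theorem \ref{thm-gap2}). There a penalty parameter polynomial in $n$ achieves the stated ratio, and no larger one improves the worst case. Over the positive semidefinite cone the ratio rises to order $\sqrt n$ (Theorem \ref{thm-psd}). For the unconstrained problems with arbitrary surrogate value we prove an upper bound $1+\sqrt{2n}$, which we do not match. Two short explicit examples are given in Appendix B and can be read first.

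\medskip

Our upper bounds assume nothing about the singular vectors, in contrast to the incoherence restriction used in \cite{TV}. They also give a linear error bound for simultaneously low-rank and sparse matrices (Theorem \ref{thm-round}). Chen, Sun and Zhang \cite{CSZ} obtained H\"olderian error bounds for rank-constrained affine sets. We obtain exponent one by relaxing the rank and the sparsity, and we determine how much relaxation is necessary.

\medskip

Several of our tools are classical. Bases of maximal volume are used in \cite{GT,AK}, and the repeated removal of disjoint spanning subsets appears in graph sparsification \cite{Kou}. The lower bounds use Valiant's dimension count \cite{Val} and the selection of a submatrix with few changed entries, as in \cite{SSS}. Staircases with geometrically varying sides occur as sampling patterns in rank testing \cite{BLWZ}.

\bigskip
\noindent{\bf Notations.}
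We write $\|X\|$ and $\|X\|_F$ for the spectral and Frobenius norms, $\|X\|_1$ and $\|X\|_\infty$ for the entrywise norms, and $\|X\|_0$ for the number of nonzero entries. Distances and Lipschitz constants refer to $\|\cdot\|_F$ unless stated otherwise. The singular values of $X\in\R^{n\times n}$ are $\sigma_1(X)\ge\cdots\ge\sigma_n(X)$, and $\sigma_{n+1}(X):=0$. For a set $F$ of positions, $X_F$ agrees with $X$ on $F$ and vanishes elsewhere. The $a\times b$ matrix of ones is $E_{a\times b}$, and $\mathbb S^n_+$ is the positive semidefinite cone.

\medskip

Fix a function $\phi$ from the family $\Phi$ of \cite{LBP}. On $[0,1]$ it is lower semi-continuous and convex, with minimum value $0$ and $\phi(1)=1$. As in the thresholds of \cite{LBP}, we take $\beta:=\phi'_-(1)$ to be finite. For $t\ge0$ put
\[
 g(t):=\min_{0\le z\le1}\{\phi(z)+t(1-z)\},
\]
which is $t-\psi^*(t)$ in the notation of \cite{LBP}. For $\lambda,\varrho>0$, the true cost and its Lipschitz surrogate (L-surrogate) are
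\[
 \Theta(X,Y):=\rank(X)+\lambda\|Y\|_0,\qquad
 \Theta_\varrho(X,Y):=\sum_i g(\varrho\sigma_i(X))+\lambda\sum_{i,j}g(\varrho|Y_{ij}|).
\]
Besides the continuity of $g$, we only use the following bounds (Lemma \ref{lem-g} of Appendix A):
\begin{equation}\label{gbound}
 \min(1,t/\beta)\le g(t)\le\min(1,t).
\end{equation}
We say that $\omega=\omega(n)$ \emph{has exponent} $\alpha$ if $\omega\ge2$ and $\ln\omega/\ln\ln n\to\alpha$. Thus every constant $\omega\ge2$ has exponent $0$. Finally, define
\[
 \chi_\alpha(n):=\frac{\ln n}{(1-\alpha)\ln\ln n},\qquad
 \Upsilon(n,\omega):=\min\Big\{1+\sqrt{2n},\ \min_{K=1,2,\ldots}\max\big(K,\,1+\omega n^{1/K}\big)\Big\}.
\]

\section{Large entries of low-rank matrices}\label{sec2}

All the gaps in this paper come from low-rank matrices with a few very large entries. This section determines the cost of separating those entries from the others.

\subsection{Splitting off the large entries}

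The first lemma confines the large entries to a staircase of small area.

\begin{lemma}\label{lem-stair}
Let $r\ge1$, and let $Z\in\R^{n\times n}$ have rank at most $r$. Suppose that $|Z_{ij}|\le\tau$ for all $(i,j)$ outside a set $\Gamma$, and let $d_j$ be the number of positions of $\Gamma$ in column $j$. Then the rows can be renumbered so that $|Z_{ij}|\le r\tau$ whenever $i>rd_j$.
\end{lemma}
\begin{proof}
Every nonempty set $I$ of rows has a subset $P$ of size $\min(r,|I|)$ such that each row in $I$ is a combination of the rows in $P$ with coefficients in $[-1,1]$. Indeed, among the bases of the span of these rows that are contained in $I$, take one of maximal volume. Cramer's rule bounds the coefficients, and arbitrary further rows may be added to reach the stated size.

Let $I_1$ be the set of all rows. While $I_h\ne\emptyset$, choose such a subset $P_h\subseteq I_h$ and put $I_{h+1}=I_h\setminus P_h$. Number the rows of $P_1$ first, then those of $P_2$, and so on.

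Suppose that $i>rd_j$. Then $i\in I_{d_j+1}$. The sets $P_1,\ldots,P_{d_j+1}$ are disjoint, so one of them, say $P_h$, contains no row $u$ with $(u,j)\in\Gamma$. Since $i\in I_h$, we get $|Z_{ij}|\le\sum_{u\in P_h}|Z_{uj}|\le r\tau$.
\end{proof}

Cutting $Z$ along a staircase costs rank at most $r$ for each step. We therefore enlarge the staircase to one with few steps.

\begin{proposition}\label{prop-split}
Let $Z,\Gamma,\tau$ and $r\le n$ be as in Lemma \ref{lem-stair}. For each integer $K\ge1$ there is a set $F$ of positions such that
\[
 |F|\le r(n/r)^{1/K}|\Gamma|,\quad \rank(Z_F)\le Kr,\quad \rank(Z-Z_F)\le Kr,\quad \|Z-Z_F\|_\infty\le r\tau .
\]
\end{proposition}
\begin{proof}
Number the rows as in Lemma \ref{lem-stair}, and put $q=(n/r)^{1/K}$. Let $h_j$ be the least of the levels $0,rq,rq^2,\ldots,rq^K=n$ that is at least $\min(n,rd_j)$. Since $d_j$ is an integer, $h_j\le qrd_j$. Hence $F:=\{(i,j):i\le h_j\}$ has at most $qr|\Gamma|$ elements. If $(i,j)\notin F$, then $h_j<i\le n$. This forces $i>rd_j$, and so $|Z_{ij}|\le r\tau$.

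Group the columns by their level. Then $Z_F$ is a sum of zero-padded submatrices of $Z$, one for each positive level. The same is true of $Z-Z_F$, with one submatrix for each level below $n$. Each sum has at most $K$ terms.
\end{proof}

\begin{corollary}\label{cor-split}
Let $r$ be an integer with $0\le r\le\min(n,\omega)$. Suppose that $\rank(Z)\le r$ and $|Z_{ij}|\le\tau$ outside $\Gamma$. With $\Upsilon=\Upsilon(n,\omega)$, there is a set $F$ such that
\[
 |F\cup\Gamma|\le\Upsilon|\Gamma|,\quad \rank(Z_F)\le\Upsilon r,\quad \rank(Z-Z_F)\le\Upsilon r,\quad \|Z-Z_F\|_\infty\le r\tau .
\]
\end{corollary}
\begin{proof}
If $r=0$, take $F=\emptyset$. Otherwise Proposition \ref{prop-split} gives the factor $\max(K,1+rn^{1/K})$ for every $K$, so it remains to obtain $1+\sqrt{2n}$. If $r\le\sqrt{n/2}$, take $K=1+\lfloor\log_2n\rfloor$ and use $n^{1/K}\le2$ and $\log_2n\le\sqrt{2n}$. If $r>\sqrt{n/2}$, take $F=\Gamma$ and use $n<\sqrt{2n}\,r$.
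\end{proof}

\subsection{Extremal matrices}\label{sec2.2}

The building block of the lower bounds is a generic matrix. The next lemma is Valiant's dimension count \cite{Val}, stated in terms of singular values.

\begin{lemma}\label{lem-G}
For each $r\ge1$ there are $G\in\R^{r\times r}$ and $\kappa>0$ such that, for every $D\in\R^{r\times r}$, at least $r-\sqrt{\|D\|_0}$ singular values of $G-D$ are no less than $\kappa$. In particular, $G$ is invertible.
\end{lemma}
\begin{proof}
For $1\le c\le r$, the set $\LS_r(r-c,c^2-1)$ is semialgebraic of dimension at most $(r^2-c^2)+(c^2-1)<r^2$, and hence is nowhere dense. Choose $G$ whose spectral distance to each of these sets is at least some $\kappa>0$. Given $D$, put $c=\lfloor\sqrt{\|D\|_0}\rfloor+1$. If $c>r$, there is nothing to prove. Otherwise $\|D\|_0\le c^2-1$, so $G-D$ has spectral distance at least $\kappa$ to the matrices of rank at most $r-c$. That is, $\sigma_{r-c+1}(G-D)\ge\kappa$.
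\end{proof}

Fix integers $r,K\ge1$, $q\ge\max(r,2)$, $n\ge2rq^K$ and $\ell\in\{0,1\}$. The choice $\ell=0$ will serve for decomposition and $\ell=1$ for the simultaneous problem. For $T\ge1$, let $H_T$ be the block matrix whose $(i,j)$ block is
\begin{equation}\label{HT}
 T^{h}G^{1-h}\otimes E_{q^i\times q^{K-j}},\qquad h:=j-i+\ell,\qquad 0\le i,j\le K.
\end{equation}
Its order is $r(1+q+\cdots+q^K)\le n$, and we pad it with zeros to order $n$. The factorization $T^hG^{1-h}=(T^{\ell-i}G^{1+i-\ell})(T^jG^{-j})$ shows that $\rank(H_T)=r$.

Call a block \emph{large}, \emph{critical} or \emph{small} according as $h>0$, $h=0$ or $h<0$. Let $\Gamma_H$ be the set of nonzero positions in the large blocks. There are at most $K+1$ blocks for each $h$, and the second factor in \eqref{HT} has $q^{K+\ell-h}$ entries. For $h=1$ the first factor is diagonal; this will account for the factor $r$ on the left of \eqref{intro}. Therefore
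\begin{equation}\label{sH}
 |\Gamma_H|\le(K+1)\Big(rq^{K+\ell-1}+r^2\sum_{h\ge2}q^{K+\ell-h}\Big)\le s_H:=3(K+1)rq^{K+\ell-1}.
\end{equation}
Outside $\Gamma_H$, the entries of $H_T$ are bounded in absolute value by those of $H_1$. For $\ell=0$, let $M_H$ be the block diagonal matrix formed by the critical blocks. Since $H_T-(H_T)_{\Gamma_H}\to M_H$ as $T\to\infty$, we have
\begin{equation}\label{MH}
 M_H\in{\rm cl}\,\LS_n(r,s_H).
\end{equation}

\begin{proposition}\label{prop-lower}
Let $0<\eta<1/2$, and put $S:=\frac13\eta^2rq\,s_H$.
\begin{itemize}
\item[(a)] Let $\ell=0$. If $X+Y=M_H$ and $\|Y\|_0\le S$, then $\rank(X)>(1-2\eta)(K+1)r$.
\item[(b)] Let $\ell=1$ and $\Delta>0$. For all sufficiently large $T$, every $X$ with $\|X-H_T\|_F\le\Delta$ and $\|X\|_0\le S$ satisfies $\rank(X)>(1-2\eta)(K+1)r$.
\end{itemize}
\end{proposition}
\begin{proof}
Block row $i$ of $H_T$ consists of $q^i$ copies of each of $r$ rows, and block column $j$ consists of $q^{K-j}$ copies of each of $r$ columns. A \emph{transversal} keeps one copy of each row and each column. It cuts from any $n\times n$ matrix $W$ a submatrix $\widehat W$ with $(K+1)^2$ blocks of size $r\times r$.

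Suppose that $\|W\|_0\le S=\eta^2(K+1)r^2q^{K+\ell}$. Let $a_i$, for $\ell\le i\le K$, count the nonzero entries of $\widehat W$ in the critical block of block row $i$. Let $b$ count those in the small blocks. If the copies are chosen uniformly and independently, a position in block $(i,j)$ is kept with probability $q^{h-K-\ell}$. Hence
\[
 \mathbb E\sum_i a_i\le\eta^2(K+1)r^2,\qquad
 \mathbb E\,b\le\eta^2(K+1)r^2/q\le\eta^2(K+1)r .
\]
By the Cauchy--Schwarz and Jensen inequalities, $\mathbb E\sum_i\sqrt{a_i}\le\eta(K+1)r$. So some transversal satisfies
\begin{equation}\label{trans}
 b+\sum_i\sqrt{a_i}<2\eta(K+1)r .
\end{equation}
In both parts it now suffices to prove that
\begin{equation}\label{goal}
 \rank(X)\ge(K+1)r-b-\sum_i\sqrt{a_i}.
\end{equation}

\noindent{\bf(a)} Take a transversal satisfying \eqref{trans} for $W=Y$. After $b$ entries are changed, $\widehat X$ is block upper triangular with diagonal blocks $G-D_i$, where $\|D_i\|_0=a_i$. Its rank is then at least the sum of the ranks of these blocks. Each changed entry alters the rank by at most one, so Lemma \ref{lem-G} gives \eqref{goal}.

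\medskip
\noindent{\bf(b)} Take a transversal satisfying \eqref{trans} for $W=X$. Obtain $C$ from $\widehat X$ by setting the small blocks to zero and multiplying block $(i,j)$ by $T^{i-j-1}$. The second operation is a scaling of rows and columns, so $\rank(C)\le\rank(X)+b$. The blocks of $C$ are
\[
 C_{ij}=G^{i-j}+o(1)\ \ (i\le j),\qquad C_{i,i-1}=D_i,\qquad C_{ij}=0\ \ (i\ge j+2),
\]
with $\|D_i\|_0=a_i$. Here and below, $o(1)$ tends to zero as $T\to\infty$, uniformly in $X$ and in the transversal.

For large $T$ the block $C_{0K}$ is invertible, and $C_{iK}C_{0K}^{-1}C_{0j}=G^{i-j}+o(1)$. Let $B$ be the negative of the Schur complement of $C_{0K}$, with its block columns renumbered from $1$ to $K$. Then $\rank(C)=r+\rank(B)$ and $B=B_0+o(1)$. The matrix $B_0$ is block lower triangular, its diagonal blocks are $G-D_1,\ldots,G-D_K$, and its blocks below the diagonal are fixed powers of $G$.

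Let $U$ and $V$ be block diagonal, with $i$th blocks formed by the left and right singular vectors of $G-D_i$ for the singular values no less than $\kappa$. Then $U^{\mathbb T}B_0V=\Sigma+N$, where $\Sigma$ is diagonal with diagonal entries at least $\kappa$, and $N$ is strictly block lower triangular with norm bounded in terms of $G$ and $K$. Thus
\[
 (\Sigma+N)^{-1}=\sum_{k=0}^{K-1}(-\Sigma^{-1}N)^k\,\Sigma^{-1}
\]
has norm bounded in terms of $G$, $\kappa$ and $K$ alone. It follows that $U^{\mathbb T}BV$ is invertible for large $T$. By Lemma \ref{lem-G} its order is at least $\sum_{i=1}^K(r-\sqrt{a_i})$, which gives \eqref{goal}.
\end{proof}

The following choice of parameters balances the loss in rank against the loss in sparsity.

\begin{corollary}\label{cor-lower}
Let $\omega$ have exponent $\alpha\in[0,\frac12]$, let $\zeta\in(0,1)$, and let $\ell\in\{0,1\}$. For all large $n$ one can choose $r,K,q$ and $\lambda>0$ so that, with
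\[
 p:=r+\lambda s_H\qquad{\rm and}\qquad c:=(1-\zeta)\chi_\alpha(n)\,p,
\]
we have $p\le\omega$ and the following statements hold.
\begin{itemize}
\item[(a)] If $\ell=0$, then $\Theta(X,Y)\ge c$ whenever $X+Y=M_H$.
\item[(b)] If $\ell=1$, then for each $\Delta>0$ and all sufficiently large $T$, $\Theta(X,X)\ge c$ whenever $\|X-H_T\|_F\le\Delta$.
\end{itemize}
\end{corollary}
\begin{proof}
For a small fixed $\eta>0$, put
\[
 r=\lfloor\omega/2\rfloor,\qquad q=\big\lceil(\ln n)^{1-\alpha+\eta}\big\rceil,\qquad
 K=\Big\lfloor\frac{\ln(n/(2r))}{\ln q}\Big\rfloor,\qquad \lambda=\frac{\eta r}{s_H}.
\]
Then $2rq^K\le n$ and $p=(1+\eta)r\le\omega$. For large $n$ we have $K\ge1$, and $q\ge\max(r,2)$ because $\alpha\le\frac12$. Moreover $rq=(\ln n)^{1+\eta+o(1)}$, so $\lambda S=\frac13\eta^3r^2q\ge(K+1)r$ for large $n$.

In the situations of (a) and (b), either the zero-norm exceeds $S$ or Proposition \ref{prop-lower} applies. In both cases the cost is at least
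\[
 (1-2\eta)(K+1)r=(1+o(1))\,\frac{(1-2\eta)(1-\alpha)}{(1+\eta)(1-\alpha+\eta)}\,\chi_\alpha(n)\,p .
\]
This exceeds $c$ for large $n$ if $\eta$ is small enough.
\end{proof}

\section{Gap of L-surrogates for rank plus zero-norm problems}\label{sec3}

Given $M\in\R^{n\times n}$, consider the noiseless decomposition problem and its surrogate:
\begin{equation}\label{P1}
 v:=\min_{X+Y=M}\Theta(X,Y),\qquad v_\varrho:=\inf_{X+Y=M}\Theta_\varrho(X,Y),\qquad
 \underline v:=\sup_{\varrho>0}v_\varrho .
\end{equation}
This is the problem of \cite[Section 5.1]{LBP} with $f\equiv0$ and an affine constraint set. For a bounded feasible set, \cite[Theorem 5.1]{LBP} would give $v_\varrho=v$ for large $\varrho$. Here the surrogate computes border rigidity instead.

\begin{lemma}\label{lem-border}
One has $\underline v=\min_{0\le r\le n}\{r+\lambda\,\bRig_M(r)\}$, and $v_\varrho=\underline v$ for all large $\varrho$.
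\end{lemma}
\begin{proof}
Let $v'$ denote the stated minimum. Suppose that $X^k+Y^k\to M$ with $\rank(X^k)\le r$ and $\|Y^k\|_0\le s$. By \eqref{gbound},
\[
 v_\varrho\le\Theta_\varrho(X^k,M-X^k)\le r+\lambda s+\lambda\varrho\|M-X^k-Y^k\|_1\to r+\lambda s .
\]
Hence $v_\varrho\le v'$ for every $\varrho$.

Conversely, let $X+Y=M$. Let $r$ count the singular values of $X$ above $\beta/\varrho$, and let $s$ count the entries of $Y$ above $\beta/\varrho$ in absolute value. Then $\Theta_\varrho(X,Y)\ge r+\lambda s$. Deleting the other singular values and entries shows that ${\rm dist}(M,\LS_n(r,s))\le2n\beta/\varrho$. There are only finitely many pairs $(r,s)$, so for $\varrho$ beyond a bound depending on $M$ and $\beta$, this distance is zero. Thus $\Theta_\varrho(X,Y)\ge v'$.
\end{proof}

Next we compare rigidity with border rigidity.

\begin{theorem}\label{thm-rig}
Let $K\ge1$ and $1\le r\le n$ be integers.
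\begin{itemize}
\item[(a)] Every $M\in\R^{n\times n}$ satisfies $\Rig_M(Kr)\le\big(1+r(n/r)^{1/K}\big)\bRig_M(r)$.
\item[(b)] If $n\ge2r\max(r,2)^K$, then some $M\in\R^{n\times n}$ satisfies
\[
 \Rig_M(Kr)>\frac{r(n/r)^{1/K}}{48(K+1)^2}\,\bRig_M(r).
\]
\end{itemize}
\end{theorem}
\begin{proof}
{\bf(a)} Let $s=\bRig_M(r)$, and let $X^k+Y^k\to M$ with $\rank(X^k)\le r$ and $\|Y^k\|_0\le s$. Passing to a subsequence, we may assume that all $Y^k$ have the same support $\Gamma$. Outside $\Gamma$ the entries of $X^k$ converge to those of $M$, so they are bounded by some $\tau$.

Apply Proposition \ref{prop-split} to each $X^k$. Along a further subsequence the set $F$ is constant, and the bounded sequence $X^k-(X^k)_F$ converges to a matrix $X$ of rank at most $Kr$. Since $X$ agrees with $M$ outside $F\cup\Gamma$, we get $\Rig_M(Kr)\le|F|+s$.

\medskip
\noindent{\bf(b)} Take $\ell=0$, $q=\lfloor(n/(2r))^{1/K}\rfloor$ and $M=M_H$. Then $q\ge\max(r,2)$ and $q\ge\frac14(n/r)^{1/K}$. Proposition \ref{prop-lower}(a) with $\eta=1/(2K+2)$ yields
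\[
 \Rig_M(Kr)>\frac{rq\,s_H}{12(K+1)^2},
\]
and $\bRig_M(r)\le s_H$ by \eqref{MH}.
\end{proof}

\begin{corollary}\label{cor-step}
For fixed integers $R\ge r\ge1$ and $n\to\infty$, the maximum of $\Rig_M(R)/\bRig_M(r)$ over the $n\times n$ matrices of rank greater than $r$ has order exactly $n^{1/\lfloor R/r\rfloor}$.
\end{corollary}
\begin{proof}
Let $K=\lfloor R/r\rfloor$. The upper bound follows from Theorem \ref{thm-rig}(a). For the lower bound, repeat the proof of part (b) with $\eta=1/(2(K+1)r)$, for which $(1-2\eta)(K+1)r=(K+1)r-1\ge R$.
\end{proof}

Thus no fixed increase of the rank removes the polynomial loss in sparsity, and the exponent drops only at multiples of $r$. The proofs also work over $\mathbb C$, the field used in \cite{GHIL}.

\medskip

We now return to \eqref{P1}. Let $\Lambda_1(n,\omega)$ be the least constant such that $v\le\Lambda_1(n,\omega)\,\underline v$ for all $M\in\R^{n\times n}$ and $\lambda>0$ with $\underline v\le\omega$.

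\begin{theorem}\label{thm-gap1}
For all $n$ and $\omega\ge2$, $\Lambda_1(n,\omega)\le\Upsilon(n,\omega)$. If $\omega$ has exponent $\alpha\in[0,\frac12]$, then
\[
 \Lambda_1(n,\omega)=(1+o(1))\,\chi_\alpha(n).
\]
If $\omega$ has exponent $\alpha\in(\frac12,1)$, then $\Lambda_1(n,\omega)$ has order $\ln n/\ln\ln n$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem-border}, $\underline v=r+\lambda s$ for some $r\le\min(n,\omega)$ and $s$ with $M\in{\rm cl}\,\LS_n(r,s)$. Repeat the proof of Theorem \ref{thm-rig}(a) with Corollary \ref{cor-split} in place of Proposition \ref{prop-split}. It gives $M=X+Y$ with $\rank(X)\le\Upsilon r$ and $\|Y\|_0\le\Upsilon s$, so $v\le\Upsilon\underline v$. By Lemma \ref{lem-ups} of Appendix A, $\Upsilon\le(1+o(1))\chi_\alpha(n)$ whenever $\alpha<1$.

Let $\alpha\le\frac12$, and take $M=M_H$ and $\lambda$ from Corollary \ref{cor-lower}(a). Then $v\ge(1-\zeta)\chi_\alpha(n)p$, whereas $\underline v\le p\le\omega$ by \eqref{MH} and Lemma \ref{lem-border}. Since $\zeta$ is arbitrary, the lower bound follows. For $\alpha>\frac12$, monotonicity in $\omega$ gives $\Lambda_1(n,\omega)\ge(1-o(1))\chi_{1/2}(n)$.
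\end{proof}

\section{Gap of L-surrogates for simultaneous rank and zero-norm problems}\label{sec4}

Let $\nu>0$, and let $f$ be nonnegative and Lipschitz on $\Omega\subseteq\R^{n\times n}$ with constant $L_f>0$. The problem of \cite[Remark 6.1]{LBP} and its surrogate have the values
\begin{equation}\label{P2}
 w:=\inf_{X\in\Omega}\{\nu f(X)+\Theta(X,X)\},\qquad
 w_\varrho:=\inf_{X\in\Omega}\{\nu f(X)+\Theta_\varrho(X,X)\}.
\end{equation}
Put $\underline w:=\sup_{\varrho>0}w_\varrho\le w$. Once the dual variables are eliminated, the uniform partial calmness asked for in \cite{LBP} says that $w_\varrho=w$ for some $\varrho$.

Our upper bounds hold from the explicit threshold
\[
 \overline\varrho:=\frac{5n^2\beta\nu L_f}{\min(1,\lambda)} .
\]
Given $X$ and $\varrho\ge\overline\varrho$, let $r$ be the number of singular values of $X$ above $\beta/\varrho$. Let $\Gamma=\{(i,j):|X_{ij}|>\beta/\varrho\}$ and $s=|\Gamma|$, and put $\epsilon=\max(\sigma_{r+1}(X),\|X-X_\Gamma\|_\infty)\le\beta/\varrho$. It follows from \eqref{gbound} that
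\begin{equation}\label{pay}
 \Theta_\varrho(X,X)\ge r+\lambda s+\min(1,\lambda)\varrho\epsilon/\beta\ge r+\lambda s+5n^2\nu L_f\,\epsilon .
\end{equation}
Consequently, for any $t\ge1$, if $X'\in\Omega$ satisfies
\begin{equation}\label{round}
 \rank(X')\le tr,\qquad\|X'\|_0\le ts,\qquad\|X-X'\|_F\le5n^2\epsilon,
\end{equation}
then
\begin{equation}\label{ratio}
 \nu f(X')+\Theta(X',X')\le t\big[\nu f(X)+\Theta_\varrho(X,X)\big].
\end{equation}

\subsection{Unconstrained problems}

In this subsection $\Omega=\R^{n\times n}$. We first show that a matrix which is nearly low-rank and nearly sparse is close to one which is both, with the same trade-off as in Theorem \ref{thm-rig}.

\begin{theorem}\label{thm-round}
Let $K\ge1$ and $1\le r\le n$ be integers.
\begin{itemize}
\item[(a)] Suppose that $\sigma_{r+1}(X)\le\epsilon$ and that at most $s$ entries of $X$ exceed $\epsilon$ in absolute value. Then there is $X'$ with
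\[
 \rank(X')\le Kr,\qquad\|X'\|_0\le r(n/r)^{1/K}s,\qquad\|X-X'\|_\infty\le(2r+1)\epsilon .
\]
\item[(b)] If $n\ge2r\max(r,2)^K$, then (a) becomes false when the sparsity bound is divided by $48(K+1)^2$, even if $2r+1$ is replaced by an arbitrary function of $n$, $r$ and $K$.
\end{itemize}
\end{theorem}
\begin{proof}
{\bf(a)} Let $Z$ be the singular value decomposition of $X$ truncated to $r$ terms. Then $\|X-Z\|_\infty\le\|X-Z\|\le\epsilon$, so $|Z_{ij}|\le2\epsilon$ outside a set of at most $s$ positions. Take $F$ from Proposition \ref{prop-split} and put $X'=Z_F$. Then $\|X-X'\|_\infty\le\epsilon+2r\epsilon$.

\medskip
\noindent{\bf(b)} Take $\ell=1$, and choose $q$ and $\eta$ as in the proof of Theorem \ref{thm-rig}(b). For every $T\ge1$, the matrix $H_T$ satisfies the hypothesis of (a) with $s=s_H$ and $\epsilon=\|H_1\|_\infty$. Since $\epsilon$ does not depend on $T$, the claim follows from Proposition \ref{prop-lower}(b).
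\end{proof}

Let $\Lambda_2(n,\omega)$ be the least constant such that $w\le\Lambda_2(n,\omega)\,\underline w$ for all $f,\nu,\lambda$ with $\underline w\le\omega$.

\begin{theorem}\label{thm-gap2}
If $\varrho\ge\overline\varrho$ and $w_\varrho\le\omega$, then $w\le\Upsilon(n,\omega)\,w_\varrho$. Moreover, all the conclusions of Theorem \ref{thm-gap1} hold for $\Lambda_2$.
\end{theorem}
\begin{proof}
Let $X$ have surrogate objective value less than $\lfloor\omega\rfloor+1$. Then $r\le\omega$ in \eqref{pay}. Construct $X'$ as in Theorem \ref{thm-round}(a), using Corollary \ref{cor-split} in place of Proposition \ref{prop-split}. Since $\|X-X'\|_F\le n(2r+1)\epsilon\le3n^2\epsilon$, condition \eqref{round} holds with $t=\Upsilon(n,\omega)$. Taking the infimum over $X$ in \eqref{ratio} proves the first claim, and with it the upper bounds on $\Lambda_2$.

For the lower bounds it suffices, as before, to treat $\alpha\le\frac12$. Take the parameters of Corollary \ref{cor-lower}(b). For $k=1,2,\ldots$, let $T_k\ge1$ be large enough for $\Delta=kc$, and put $P_k=k^{-1}H_{T_k}$. Let $\nu=1$ and
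\[
 f(X):=\min\Big\{c,\ \inf_k\|X-P_k\|_F\Big\},
\]
which is Lipschitz with constant $1$. If $f(X)<c$, then $\|kX-H_{T_k}\|_F<kc$ for some $k$, and so $\Theta(X,X)=\Theta(kX,kX)\ge c$. Hence $w=c$, attained at $X=0$. On the other hand, for every $\varrho$,
\[
 w_\varrho\le\Theta_\varrho(P_k,P_k)\le r+\lambda s_H+\lambda\varrho\|H_1\|_1/k\to p .
\]
Thus $\underline w\le p\le\omega$, while $w=(1-\zeta)\chi_\alpha(n)p$.
\end{proof}

\begin{remark}
The global solutions of the surrogate can be poor by the same factor, even for a convex and coercive $f$. Keep the parameters above and fix any $\varrho$. Choose $k$ so that $P=k^{-1}H_T$ has $\Theta_\varrho(P,P)\le(1+\zeta)p$ for all $T\ge1$, and let
\[
 f(X):=\min_{0\le\theta\le1}\big\{\|X-\theta P\|_F+(1-\theta)(1+2\zeta)p\big\}.
\]
This function is convex, coercive and Lipschitz with constant $1$, and $w\le f(0)\le(1+2\zeta)p$. Every global solution $X^*$ of the surrogate has $f(X^*)\le(1+\zeta)p$. It therefore lies within $2p$ of $\theta P$ for some $\theta\ge\zeta/3$. Given $R>0$, choose $T$ as in Corollary \ref{cor-lower}(b) for $\Delta=3k(R+2p)/\zeta$. Then every matrix within distance $R$ of $X^*$ has true objective value at least $c\ge\frac{1-\zeta}{1+2\zeta}\chi_\alpha(n)\,w$.
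\end{remark}

\subsection{Positive semidefinite problems}

For the rank alone, the surrogates remain equivalent over $\mathbb S^n_+$ \cite[Remark 4.1]{LBP}. For the simultaneous problem this constraint makes the gap polynomial, and here we can determine its order over all instances.

\begin{theorem}\label{thm-psd}
Let $\Omega=\mathbb S^n_+$ with $n\ge2$.
\begin{itemize}
\item[(a)] For all $f,\nu,\lambda$ and $\varrho\ge\overline\varrho$, one has $w\le8\sqrt n\,w_\varrho$.
\item[(b)] For $\nu=1$ and $\lambda=1/(2n)$, there is a convex piecewise linear $f$ such that $w=\sqrt{2n}$ and $w_\varrho\le2$ for every $\varrho>0$.
\end{itemize}
\end{theorem}
\begin{proof}
{\bf(a)} Given $X\in\mathbb S^n_+$, we construct $X'\in\mathbb S^n_+$ satisfying \eqref{round} with $t=8\sqrt n$. If $r=0$ or $s=0$, take $X'=0$. Otherwise, the symmetric set $\Gamma$ meets $N$ rows, where $1\le N\le\min(n,s)$. Truncate the eigenvalue decomposition of $X$ to $r$ terms, and let $Z=UU^{\mathbb T}$, with $U\in\R^{N\times r}$, be the principal submatrix of the result on these $N$ indices. When padded with zeros, $Z$ differs from $X$ by at most $\epsilon$ in each entry. Also $|Z_{ij}|\le2\epsilon$ outside $\Gamma$.

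We claim that there are a symmetric matrix $B$ and an orthogonal projector $\Pi$, both of order $N$, such that $\Pi Z\Pi=Z$, $\Pi B\Pi=B$ and
\begin{equation}\label{BPi}
 \|B-Z\|_\infty\le2\sqrt N\epsilon,\qquad\rank(\Pi)\le8\sqrt N\,r,\qquad\|B\|_0+\|\Pi\|_0\le4\sqrt N\,s .
\end{equation}

\noindent{\bf Case 1: $r\ge\sqrt N$.} Take $B=Z_\Gamma$, and let $\Pi$ be the identity.

\medskip
\noindent{\bf Case 2: $r<\sqrt N$.} Number the rows of $Z$ as in Lemma \ref{lem-stair}, and number the columns in the same way. Here every $d_j\ge1$. Put $x_i=\lfloor\log_2i\rfloor$ and $y_i=\lfloor\log_2\min(N,rd_i)\rfloor$, and define
\[
 F:=\{(i,j):\ x_i\le y_j\ {\rm and}\ x_j\le y_i\},\qquad B:=Z_F .
\]
Column $j$ contains fewer than $2rd_j$ positions of $F$, so $\|B\|_0\le2rs\le2\sqrt Ns$. If $x_i>y_j$, then $i>rd_j$. By Lemma \ref{lem-stair} and symmetry, $\|B-Z\|_\infty\le2r\epsilon$.

The pair $(x_i,y_i)$ divides the indices into at most $(1+\log_2N)^2\le7\sqrt N$ classes. Split the classes into groups of at most $\lceil\sqrt N\rceil$ indices, using at most $8\sqrt N$ groups in all. For a group $I$, let $U_I$ consist of the rows of $U$ in $I$. Let $\Pi$ be block diagonal, with $I$th block the orthogonal projector onto the column space of $U_I$. Then $\rank(\Pi)\le8\sqrt Nr$ and $\|\Pi\|_0\le N\lceil\sqrt N\rceil\le2\sqrt Ns$. The $(I,J)$ block of $Z$ is $U_IU_J^{\mathbb T}$, and that of $B$ is either the same matrix or zero. This proves the claim.

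\medskip

Now put $\mu=\|B-Z\|\le2N^{3/2}\epsilon$ and
\[
 X':=B+\mu\Pi=Z+\Pi(B-Z+\mu I_N)\Pi ,
\]
padded with zeros. This matrix is positive semidefinite, and its range lies in that of $\Pi$. So \eqref{BPi} gives the required rank and sparsity. Finally, $\|X-X'\|_F\le n\epsilon+2\mu\sqrt N\le5n^2\epsilon$.

\medskip
\noindent{\bf(b)} Let $c=\sqrt{2n}$ and $f(X)=\max\{0,\,c-X_{12},\ldots,c-X_{1n}\}$. Suppose that $X\in\mathbb S^n_+$ and $f(X)<c$. Then $X_{1j}>0$ for all $j\ge2$, so every diagonal entry of $X$ is positive. Scale $X$ symmetrically to a matrix $C$ with unit diagonal. Its entries lie in $[-1,1]$, and the standard trace bound on the rank gives
\[
 n^2=({\rm tr}\,C)^2\le\rank(C)\,\|C\|_F^2\le\rank(X)\,\|X\|_0 .
\]
Hence $\Theta(X,X)\ge2n\sqrt\lambda=c$. It follows that $w=c$, attained at $X=0$.

For $z=(cT,T^{-1},\ldots,T^{-1})^{\mathbb T}$ we have $f(zz^{\mathbb T})=0$, and so $w_\varrho\le1+\lambda(2n-1)+\lambda\varrho n^2/T^2$. Letting $T\to\infty$ gives $w_\varrho\le2$.
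\end{proof}

\section{Application to decomposition with norm bounds}\label{sec5}

The algorithm of \cite[Section 7]{LBP} is designed for the problem
\begin{equation}\label{P3}
 u:=\min\Big\{\frac\nu2\|X+Y-M\|_F^2+\Theta(X,Y):\ \|X\|\le\gamma_1,\ \|Y\|_\infty\le\gamma_2\Big\}.
\end{equation}
The random experiments reported there were insensitive to $\gamma_1$ and $\gamma_2$. We now find the effect of these bounds in the worst case.

Fix any numbers $C_n\ge3n^2$, however large, and take $\gamma_1=\gamma_2=C_n\|M\|_F$. Let $\underline u$ be the infimum in \eqref{P3} without the norm bounds. Let $\Lambda_3(n,\omega)$ be the least constant such that $u\le\Lambda_3(n,\omega)\,\underline u$ for all $M,\nu,\lambda$ with $\underline u\le\omega$.

\begin{theorem}\label{thm-gap3}
All the conclusions of Theorem \ref{thm-gap1} hold for $\Lambda_3$.
\end{theorem}
\begin{proof}
In computing $\underline u\le\omega$, it suffices to consider pairs $(X,Y)$ whose objective value is less than $\lfloor\omega\rfloor+1$ and no greater than that of $(0,0)$. For such a pair, $r:=\rank(X)\le\omega$ and $\|X+Y-M\|_F\le\|M\|_F$. Hence $|X_{ij}|\le2\|M\|_F$ outside the support $\Gamma$ of $Y$. Take $F$ from Corollary \ref{cor-split}, and put
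\[
 X'=X-X_F,\qquad Y'=(M-X')_{F\cup\Gamma}.
\]
Then $\|X'\|\le2n^2\|M\|_F$ and $\|Y'\|_\infty\le(2n+1)\|M\|_F$, so $(X',Y')$ is feasible for \eqref{P3}. Its residual vanishes on $F\cup\Gamma$ and agrees with that of $(X,Y)$ elsewhere. Also $\Theta(X',Y')\le\Upsilon\,\Theta(X,Y)$. Thus $u\le\Upsilon\underline u$.

For the lower bound, take $M=M_H$ and $\lambda$ from Corollary \ref{cor-lower}(a). By \eqref{MH}, $\underline u\le p\le\omega$ for every $\nu$. Suppose that $\liminf_{\nu\to\infty}u<c$. By compactness, a subsequence of optimal solutions of \eqref{P3} realizing this lower limit converges to a pair $(X,Y)$ with $X+Y=M_H$. The lower semi-continuity of $\Theta$ gives $\Theta(X,Y)<c$, contrary to Corollary \ref{cor-lower}(a). Hence $\Lambda_3(n,\omega)\ge c/p=(1-\zeta)\chi_\alpha(n)$. The remaining steps are those of Theorem \ref{thm-gap1}.
\end{proof}

\section{Conclusion}

We have shown that the equivalence theorems of Liu, Bi and Pan do not extend, even up to a constant factor, to unbounded decomposition or to simultaneous regularization. In the low-rank range the loss has order $\ln n/\ln\ln n$, and it comes from a sharp trade-off between rank and sparsity in the closure of the low-rank plus sparse matrices. Over the positive semidefinite cone the loss has order $\sqrt n$. We have not determined the unconstrained gaps for arbitrarily large surrogate values. There our bounds are $(2-o(1))\ln n/\ln\ln n$ from below and $1+\sqrt{2n}$ from above.

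\begin{thebibliography}{99}
\small
\bibitem{AK} B. Awerbuch and R. Kleinberg, Online linear optimization and adaptive routing, \emph{J. Comput. System Sci.}, 74 (2008).

\bibitem{BLWZ} M.-F. Balcan, Y. Li, D. P. Woodruff and H. Zhang, Testing matrix rank, optimally, \emph{Proc. SODA}, 2019.

\bibitem{CLMW} E. J. Cand\`es, X. Li, Y. Ma and J. Wright, Robust principal component analysis?, \emph{J. ACM}, 58 (2011).

\bibitem{CSPW} V. Chandrasekaran, S. Sanghavi, P. A. Parrilo and A. S. Willsky, Rank-sparsity incoherence for matrix decomposition, \emph{SIAM J. Optim.}, 21 (2011).

\bibitem{CSZ} R. Chen, D. Sun and L. Zhang, On error bounds for rank-constrained affine matrix sets, arXiv:2510.01709.

\bibitem{FL} J. Fan and R. Li, Variable selection via nonconcave penalized likelihood and its oracle properties, \emph{J. Amer. Statist. Assoc.}, 96 (2001).

\bibitem{GHIL} F. Gesmundo, J. D. Hauenstein, C. Ikenmeyer and J. M. Landsberg, Complexity of linear circuits and geometry, \emph{Found. Comput. Math.}, 16 (2016); arXiv:1310.1362.

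\bibitem{GT} S. A. Goreinov and E. E. Tyrtyshnikov, The maximal-volume concept in approximation by low-rank matrices, \emph{Contemp. Math.}, 280 (2001).

\bibitem{Kou} I. Koutis, Simple parallel and distributed algorithms for spectral graph sparsification, \emph{Proc. SPAA}, 2014.

\bibitem{KLPS} A. Kumar, S. V. Lokam, V. M. Patankar and J. Sarma M. N., Using elimination theory to construct rigid matrices, \emph{Comput. Complexity}, 23 (2014); arXiv:0910.5301.

\bibitem{LBT1} W. Li, W. Bian and K.-C. Toh, On solving a rank regularized minimization problem via equivalent factorized column-sparse regularized models, arXiv:2308.16690.

\bibitem{LBT2} W. Li, W. Bian and K.-C. Toh, Robust principal component analysis with rank and cardinality regularization under matrix factorization, arXiv:2603.03107.

\bibitem{LBP} Y. Liu, S. Bi and S. Pan, Equivalent Lipschitz surrogates for zero-norm and rank optimization problems, \emph{J. Global Optim.}, 72 (2018); arXiv:1804.11062.

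\bibitem{OJFEH} S. Oymak, A. Jalali, M. Fazel, Y. C. Eldar and B. Hassibi, Simultaneously structured models with application to sparse and low-rank matrices, \emph{IEEE Trans. Inform. Theory}, 61 (2015).

\bibitem{RSV} E. Richard, P.-A. Savalle and N. Vayatis, Estimation of simultaneously sparse and low rank matrices, \emph{Proc. ICML}, 2012.

\bibitem{SSS} M. A. Shokrollahi, D. A. Spielman and V. Stemann, A remark on matrix rigidity, \emph{Inform. Process. Lett.}, 64 (1997).

\bibitem{TTV} J. Tanner, A. Thompson and S. Vary, Matrix rigidity and the ill-posedness of Robust PCA and matrix completion, \emph{SIAM J. Math. Data Sci.}, 1 (2019); arXiv:1811.05919.

\bibitem{TV} J. Tanner and S. Vary, Compressed sensing of low-rank plus sparse matrices, arXiv:2007.09457.

\bibitem{Val} L. G. Valiant, Graph-theoretic arguments in low-level complexity, \emph{Proc. MFCS}, Lecture Notes in Comput. Sci. 53, 1977.

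\bibitem{YZ} Q. Yu and X. Zhang, A smoothing proximal gradient algorithm for matrix rank minimization problem, arXiv:2103.09530.
\end{thebibliography}

\bigskip
\noindent{\bf\large Appendix A}

\begin{alemma}\label{lem-g}
The function $g$ is continuous and satisfies \eqref{gbound}.
\end{alemma}
\begin{proof}
As a minimum of affine functions with slopes in $[0,1]$, $g$ is concave and Lipschitz, and $g(0)=0$. Taking $z=1$, and then a minimizer of $\phi$, gives $g(t)\le\min(1,t)$. By convexity $\phi(z)\ge1-\beta(1-z)$ on $[0,1]$, so $g(t)=1$ for $t\ge\beta$. Concavity now gives $g(t)\ge t/\beta$ on $[0,\beta]$.
\end{proof}

\begin{alemma}\label{lem-ups}
If $\omega$ has exponent $\alpha\in[0,1)$, then $\Upsilon(n,\omega)\le(1+o(1))\chi_\alpha(n)$.
\end{alemma}
\begin{proof}
Fix $\zeta>0$ and take $K=\lceil(1+\zeta)\chi_\alpha(n)\rceil$. Then
\[
 \omega n^{1/K}\le(\ln n)^{\alpha+\frac{1-\alpha}{1+\zeta}+o(1)}=o(K).
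\]
Hence $\Upsilon(n,\omega)\le K$ for large $n$.
\end{proof}

\bigskip
\noindent{\bf\large Appendix B}

\begin{aexample}\label{ex1}
For integers $K,q\ge2$, let $M$ be the $0/1$ block diagonal matrix with blocks
\[
 E_{1\times q^K},\ E_{q\times q^{K-1}},\ \ldots,\ E_{q^K\times1}.
\]
It has order $n\le2q^K$. Let $\lambda=q^{-K}$. Given $X+Y=M$, choose one row from each block row and one column from each block column at random. The resulting submatrix of $Y$ has on average at most $\lambda\|Y\|_0$ nonzero entries on or below its diagonal. Apart from these entries, the submatrix of $X$ is unit upper triangular of order $K+1$. Hence $\Theta(X,Y)\ge K+1$, and $v=K+1$ is attained at $(M,0)$.

On the other hand, the rank-one matrix $H_T$ with blocks $T^{j-i}E_{q^i\times q^{K-j}}$ converges to $M$ outside the at most $2Kq^{K-1}$ positions above the diagonal blocks. So $v_\varrho\le1+2K/q$ for every $\varrho$. With $q=K\lceil\ln K\rceil$ and $K\to\infty$, the ratio is at least $(1-o(1))\ln n/\ln\ln n$.
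\end{aexample}

\begin{aexample}\label{ex2}
Keep $M$ and $H_T$ from Example \ref{ex1}. In \eqref{P2} take $\Omega=\R^{n\times n}$, $\nu=1$, $\lambda=q^{-K-1}$ and the convex piecewise linear function
\[
 f(X)=\max\Big\{0,\ \max_{M_{ij}=1}\,(K+1-X_{ij})\Big\}.
\]
If $f(X)<K+1$, then $X$ is positive on the diagonal blocks. The random submatrix of $X$ then has a positive diagonal, and on average at most $\lambda\|X\|_0$ nonzero entries below it. Hence $\Theta(X,X)\ge K+1$, and $w=K+1$ is attained at $X=0$.

Taking $X=(K+1)H_T$ and letting $T\to\infty$ gives $w_\varrho\le1+2(K+1)/q$ for every $\varrho$. With $q$ as in Example \ref{ex1}, a single convex loss therefore produces the gap $(1-o(1))\ln n/\ln\ln n$ for all penalty parameters.
\end{aexample}

\end{document}
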